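\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\APow}{\overline{\mathrm{Pow}}}
\newcommand{\Ca}{\mathcal{C}_\alpha}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A prophet inequality for online FWER control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online multiple testing procedure has to decide on each hypothesis before it sees the later $p$-values. We determine how much power this can cost under strong familywise error rate (FWER) control with independent $p$-values. Take any level-$\alpha$ procedure, possibly offline and randomized, and any densities for the $p$-values. We construct an online level-$\alpha$ procedure whose power for every single hypothesis is at least $1/e$ times as large, up to an additive $\alpha$. The number of hypotheses is arbitrary, and error control does not require the densities to be correct. The constant $1/e$ is best possible. For U-shaped densities, which cover one-sided $z$-tests, our procedure is an exhaustive Adaptive-Discard (ADDIS) procedure, so this class attains the optimal constant. We also give bounds without the additive term. Finally, an ADDIS procedure without tuning parameters achieves the constant $e^{-2}$ for average power when the $p$-values share an unknown non-increasing density.
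\end{abstract}

\section{Introduction}

Controlling the familywise error rate (FWER) means keeping the probability of one or more false rejections below a level $\alpha\in(0,1)$. Classical methods, such as those of Holm and Hochberg, do this \emph{offline}: they inspect all $p$-values before they reject anything. In a platform trial or a growing public database one cannot wait that long. Each decision must then be made \emph{online}, on the basis of the $p$-values seen so far, and it is final \citep{FS}.

This restriction costs power. An offline procedure can test an early hypothesis at a generous level because the later hypotheses turn out to be clearly false. It can also withhold an early rejection because the later $p$-values look like nulls. Online procedures have been improved several times, each time in comparison with a predecessor. Such comparisons leave open how far these procedures are from the best that any method could do, and how much of the gap is unavoidable. We answer both questions in a worst-case sense.

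\subsection{Problem formulation}

Let $(H_i)_{i\in N}$ be hypotheses with $p$-values $(P_i)_{i\in N}$, where $N=\{1,\ldots,n\}$ or $N=\mathbb{N}$. A \emph{procedure} is a rejection set $R\subseteq N$ that depends measurably on the $p$-values and possibly on an independent random seed. It is \emph{online} if the event $\{i\in R\}$ depends only on $P_1,\ldots,P_i$ and the seed. It is \emph{monotone} if it is not randomized and lowering $p$-values never removes a rejection.

A \emph{configuration} consists of a set $I_0\subseteq N$ of true hypotheses, whose $p$-values are independent and uniform, and of fixed values in $[0,1]$ for the other $p$-values. Let $V=\#(R\cap I_0)$ and
\[
\Ca=\{R:\ \PP(V>0)\le\alpha\text{ in every configuration}\}.
\]
The bound extends to mixtures of configurations. Thus $\Ca$ consists of all procedures, online or not, that control the FWER strongly whenever the null $p$-values are uniform, mutually independent and independent of the non-nulls. Our ADDIS procedures also allow conservative nulls. They only require each null $p$-value to be \emph{uniformly valid} given the past, meaning that its conditional distribution function $F$ satisfies $F(xy)\le xF(y)$ for $x,y\in[0,1]$.

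Power is computed in a \emph{working model}. For each $i$, the model specifies a distribution $Q_i$ of $P_i$ with density $f_i$, and an alternative distribution with a non-increasing density and distribution function $G_i$. Let $r_i(x)$ be the probability of $i\in R$ when $P_i=x$ and the other $p$-values are independent with $P_j\sim Q_j$. The power for $H_i$ and, for finite $N$, the average power are
\[
\Pow_i(R)=\int_0^1 r_i\,dG_i,\qquad \APow(R)=\frac1n\sum_{i=1}^n\Pow_i(R).
\]
The main example is the two-group model, in which $H_i$ is false with probability $\pi_i$ and $Q_i$ is the resulting mixture of $G_i$ and a null distribution. Then $\sum_i\pi_i\Pow_i(R)$ is the expected number of true discoveries. The choice $\pi_i\in\{0,1\}$ gives a fixed set of false hypotheses.

We call $f_i$ \emph{U-shaped} if all sets $\{x\in(0,1):f_i(x)\le t\}$ are intervals. Non-increasing densities are U-shaped. So is the density of a one-sided $z$-test $p$-value under any distribution of the mean $\mu$, including negative means. Indeed, it is a mixture of the functions $\exp(\mu z-\mu^2/2)$, which are convex in $z=\Phi^{-1}(1-x)$.

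\subsection{Existing literature and contribution}

Online procedures usually reject $H_i$ if $P_i\le\alpha_i$, where the level $\alpha_i\in[0,1)$ depends on the past. Alpha-Spending \citep{FS} and its fallback and graphical improvements satisfy
\begin{equation}\label{eq:spending}
\sum_{i}\alpha_i\mathbf 1\{P_i>\alpha_i\}\le\alpha .
\end{equation}
The ADDIS principle of \citet{TR} charges for a test only if $P_i$ falls into an interval $(\lambda_i,\tau_i]$. \citet{FBB} improved it uniformly. Their \emph{exhaustive ADDIS algorithm} starts from $\alpha^{(1)}=\alpha$, requires $\lambda_i\ge\alpha^{(i)}\tau_i$, and chooses the levels so that
\begin{equation}\label{eq:exh}
\alpha^{(i+1)}=\alpha^{(i)}-\frac{\alpha_i(1-\alpha^{(i)})}{\tau_i-\lambda_i}\,\mathbf 1\{\lambda_i<P_i\le\tau_i\}
\end{equation}
cannot become negative. They showed that, if the whole level is spent, the event of making at least one rejection cannot be enlarged. This gives no lower bound on power: testing $H_1$ at level $\alpha$ and nothing else has the same property. Results on online closure and admissibility \citep{FBB2,FR} likewise describe the form of good procedures rather than their power.

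The closest comparisons of online and offline testing concern false discovery rates (FDR). \citet{CA} study first-order asymptotics in sparse location models. \citet{Ao} bound the regret against an offline benchmark under a Bayesian local FDR constraint, and \citet{Hao} also take a regret approach. For the FWER, \citet{Rosset} and \citet{DH} compute optimal offline procedures for exchangeable hypotheses with specified alternatives. We are not aware of a finite-sample result that compares an online procedure with all procedures having strong FWER control.

Our main result is that for every working model and every $R\in\Ca$ there is an online $R^*\in\Ca$ with
\[
\Pow_i(R^*)\ \ge\ \frac1e\,\Pow_i(R)-\alpha\qquad\text{for all }i\in N,
\]
and that $1/e$ is the best constant. For U-shaped densities, $R^*$ is an exhaustive ADDIS procedure. In contrast, procedures satisfying \eqref{eq:spending} achieve no positive constant.

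In optimal stopping, a comparison of this kind is called a prophet inequality \citep{KS}. There, the constraint restricts the decisions actually taken. Strong FWER control instead restricts what a procedure would do under distributions other than the one used to compute power. Our main step is to reduce these infinitely many restrictions to a single convex inequality. From that inequality we obtain an online procedure by adapting the ``magician'' argument of \citet{Alaei}; see also \citet{FSZ}.

\subsection{Overview of the paper}

Section \ref{sec:allin} introduces the online procedures we use. Section \ref{sec:main} contains the prophet inequality and shows that it is sharp. We remove the additive term in Section \ref{sec:mult} and treat unknown distributions in Section \ref{sec:unknown}. Section \ref{sec:limits} gives two settings in which no such inequality holds. All proofs are in the Appendix.

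\section{The all-in ADDIS algorithm}\label{sec:allin}

Our procedures stake the entire significance level at each step. We write $|W|$ for the Lebesgue measure of a set $W$.

\begin{definition}[All-in algorithm]\label{def:allin}
At step $i=1,2,\ldots$ do the following.
\begin{enumerate}
\item Based measurably on the past, choose a level $\alpha_i$ and a Borel set $W_i\subseteq(\alpha_i,1]$, the \emph{window}, such that $\alpha_i=\frac{\alpha}{1-\alpha}|W_i|$.
\item Reject $H_i$ if $P_i\le\alpha_i$.
\item If $P_i\in W_i$, stop, that is, set all later levels to zero. Otherwise go to step $i+1$.
\end{enumerate}
If every window is empty or an interval $(\lambda_i,\tau_i]$, we speak of an \emph{all-in ADDIS algorithm}.
\end{definition}

For an interval, the requirement $\alpha_i\le\lambda_i$ is equivalent to $\lambda_i\ge\alpha\tau_i$. An all-in ADDIS algorithm is therefore the special case of \eqref{eq:exh} in which $\alpha^{(i)}$ takes only the values $\alpha$ and $0$. The choice $W_i=(\alpha,1]$ gives the fixed sequence test. Shorter windows give smaller levels and a smaller risk of stopping.

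\begin{proposition}\label{prop:valid}
Every all-in algorithm belongs to $\Ca$. An all-in ADDIS algorithm has FWER at most $\alpha$ whenever each null $p$-value is uniformly valid given the past.
\end{proposition}

For interval windows and independent nulls, this is a case of the validity theorem of \citet{FBB}. We give a short direct proof.

Windows should be placed where the working model expects few $p$-values. For $u\in[0,1]$ and $t\ge0$, define
\[
\varphi_i(u)=\inf\{Q_i(B):|B|=u\},\qquad \psi_i(t)=\int_0^1(t-f_i(x))_+\,dx .
\]
Thus $\varphi_i(u)$ is the smallest risk of stopping with a window of length $u$.

\begin{lemma}\label{lem:phi}
The infimum defining $\varphi_i(u)$ is attained, and it is attained by an interval if $f_i$ is U-shaped. Moreover, $\varphi_i(u)=\sup_{t\ge0}\{tu-\psi_i(t)\}$.
\end{lemma}

In particular, $\varphi_i$ is convex. Since $G_i$ is concave and both functions vanish at zero,
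\begin{equation}\label{eq:scale}
\varphi_i(zu)\le z\varphi_i(u)\quad\text{and}\quad G_i(zu)\ge zG_i(u)\qquad\text{for }z,u\in[0,1].
\end{equation}
The next lemma shrinks the early windows just enough to give all hypotheses the same guarantee. It is our version of the argument of \citet{Alaei}.

\begin{lemma}\label{lem:schedule}
Let $s\in[0,1]$ and $u_i\in[0,1]$ satisfy $\sum_i\varphi_i(u_i)\le1-s$. Put $q_1=1$ and
\begin{equation}\label{eq:rec}
z_i=\frac1{(2-s)q_i},\qquad v_i=z_iu_i,\qquad q_{i+1}=q_i\bigl(1-\varphi_i(v_i)\bigr).
\end{equation}
Then $0<z_i\le1$ for all $i$. There is an all-in algorithm $R^*$ with non-random windows and levels $\alpha v_i$ such that
\[
\Pow_i(R^*)\ge\frac{G_i(\alpha u_i)}{2-s}\qquad\text{for all }i\in N.
\]
If all $f_i$ are U-shaped, it can be chosen as an all-in ADDIS algorithm.
\end{lemma}

\section{The prophet inequality}\label{sec:main}

We begin with an informal calculation that shows where the constant comes from. Suppose that non-null $p$-values never exceed $1-\eta$, where $\eta$ and $\alpha$ are small. An online procedure can test every hypothesis at a level $a$ until it meets a $p$-value above $1-\eta$. If all hypotheses are true, this takes $1/\eta$ tests on average, so it can afford $a\approx\alpha\eta$. An offline procedure can go further and reject nothing at all if such a $p$-value appears anywhere. With $m$ true hypotheses, its FWER is about $ma(1-\eta)^m$. This is largest at $m\approx1/\eta$, so it can afford $a\approx e\alpha\eta$. Our main theorem says that, up to an additive term, no other use of hindsight gains more than this factor.

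\begin{theorem}\label{thm:main}
For every working model and every $R\in\Ca$, there is a non-randomized all-in algorithm $R^*$ such that
\[
\Pow_i(R^*)\ \ge\ \frac1e\,\Pow_i(R)-\alpha\qquad\text{for all }i\in N.
\]
It depends only on $\alpha$, $R$ and $(Q_i)_{i\in N}$. If all $f_i$ are U-shaped, it can be chosen as an all-in ADDIS algorithm, and hence as an exhaustive ADDIS algorithm.
\end{theorem}

The proof rests on an inequality that every procedure in $\Ca$ must obey. Let $\mathcal T$ be the set of non-negative sequences $t=(t_i)_{i\in N}$ with finitely many non-zero entries, and put $S(t)=\sum_i\psi_i(t_i)$.

\begin{proposition}\label{prop:key}
For every $R\in\Ca$ and $t\in\mathcal T$,
\begin{equation}\label{eq:key}
\sum_i t_i\int_0^1\bigl(r_i(x)-\alpha e^{S(t)}\bigr)_+dx\ \le\ \alpha e^{S(t)} .
\end{equation}
If $\EE V\le\beta$ in every configuration with finite $I_0$, then also
\begin{equation}\label{eq:key2}
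\sum_i t_i\int_0^1r_i(x)\,dx\ \le\ \beta e^{S(t)} .
\end{equation}
\end{proposition}

To prove this, we hide true hypotheses in the working model at rates governed by $t$. With probability at least $e^{-S(t)}$, the data then behave like a sample from the working model. A procedure could try to make its false rejections coincide, so that they count only once. Strong control limits this, because any one $p$-value could equally well have come from a false hypothesis.

Convex duality turns the family of inequalities \eqref{eq:key} into the condition of Lemma \ref{lem:schedule}.

\begin{proposition}\label{prop:dual}
Let $a_i\in[0,\alpha]$ satisfy $\sum_it_ia_i\le\alpha e^{S(t)}$ for all $t\in\mathcal T$ with $S(t)\le1$. Then there is an $s\in[0,1]$ such that
\begin{equation}\label{eq:budget}
\sum_i\varphi_i\bigl(e^{-s}a_i/\alpha\bigr)\le1-s .
\end{equation}
For every $R\in\Ca$, the levels $a_i=\int_0^1(r_i(x)-e\alpha)_+dx$ satisfy the assumption, and $\Pow_i(R)\le G_i(a_i)+e\alpha$.
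\end{proposition}

The online procedure thus loses a factor $e^s$ by lowering the levels and a factor $2-s$ through the risk of stopping. The product $e^s(2-s)$ never exceeds $e$.

\begin{remark}
The procedure $R$ need not be known. For finite $N$ and weights $\pi_i\ge0$, maximize $\sum_i\pi_iG_i(a_i)$ over $s\in[0,1]$ and $a_i\in[0,\alpha]$ subject to \eqref{eq:budget}. For each $s$, this is a separable concave maximization. Applying \eqref{eq:rec} with $u_i=e^{-s}a_i/\alpha$ gives one online procedure with
\[
\sum_i\pi_i\Pow_i(R^*)\ \ge\ \frac1e\sup_{R\in\Ca}\sum_i\pi_i\Pow_i(R)-\alpha\sum_i\pi_i .
\]
The order of arrival need not be known in advance either, since \eqref{eq:budget} does not involve it and \eqref{eq:rec} only looks back.
\end{remark}

\begin{remark}
The risk of stopping can be made small. For $0<\varepsilon\le1/e$, \eqref{eq:scale} and \eqref{eq:budget} give $\sum_i\varphi_i(\varepsilon a_i/\alpha)\le\varepsilon e^s(1-s)\le\varepsilon$. Hence there is an all-in algorithm with levels $\varepsilon a_i$ that, in the working model, never stops with probability at least $1-\varepsilon$.
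\end{remark}

We now show that no online procedure achieves a better constant. Let $\kappa>0$ be the unique solution of
\begin{equation}\label{eq:kappa}
\alpha=\max_{0\le z\le1}(z-z^{1+\kappa})=\kappa(1+\kappa)^{-1-1/\kappa},
\end{equation}
and put $c_\alpha=(1+\kappa)^{-1/\kappa}$. Since $c_\alpha-\alpha=(1+\kappa)^{-1-1/\kappa}$, we have $1/e<c_\alpha<1/e+\alpha$. For example, $c_{0.05}\approx0.393$, while $1/e\approx0.368$.

\begin{theorem}\label{thm:sharp}
Let $\alpha,\varepsilon\in(0,1)$. There are a finite $n$ and a distribution $G$ with non-increasing density such that, in the working model $Q_i=G_i=G$:
\begin{enumerate}[(a)]
\item some monotone $R\in\Ca$ has $\Pow_i(R)\ge1-\varepsilon$ for all $i$;
\item every online procedure in $\Ca$, randomized or not, has average power at most $c_\alpha+\varepsilon$;
\item every online procedure satisfying \eqref{eq:spending} has average power at most $\varepsilon$.
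\end{enumerate}
\end{theorem}

Letting $\alpha\to0$ shows that Theorem \ref{thm:main} fails for every constant larger than $1/e$. This remains so if all online procedures are allowed and the additive term is replaced by any function of $\alpha$ that tends to zero.

\section{Bounds without an additive term}\label{sec:mult}

The additive term accounts for procedures such as the lottery that rejects everything with probability $\alpha$. It matters when power is small, as it often is with many hypotheses. By \eqref{eq:key2}, it can be avoided if the expected number of false rejections is bounded. The following auxiliary estimate provides such a bound for monotone procedures. These include the procedures of Holm, Hochberg and Hommel and all closed tests with monotone local tests.

\begin{lemma}\label{lem:mono}
If $R\in\Ca$ is monotone, then $\EE V\le\alpha/(1-\alpha)^2$ in every configuration with finite $I_0$.
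\end{lemma}

\begin{theorem}\label{thm:mult}
Fix a working model and $R\in\Ca$. In each of the following cases there is an online $R^*\in\Ca$ with $\Pow_i(R^*)\ge C\,\Pow_i(R)$ for all $i\in N$.
\begin{enumerate}[(a)]
\item For arbitrary $R$, one can take $C=1/(2e)$ with a randomized $R^*$.
\item If $\beta\ge\alpha$ and $\EE V\le\beta$ in every configuration with finite $I_0$, one can take $C=\alpha/(e\beta)$. In particular, $C=(1-\alpha)^2/e$ is possible for monotone $R$. Here $R^*$ is a non-randomized all-in algorithm, and an all-in ADDIS algorithm if the $f_i$ are U-shaped.
\item If $R$ is monotone, the $f_i$ are non-increasing and $\alpha\le1/e$, one can take $C=1/e$. Here $R^*$ runs an all-in ADDIS algorithm at some level $w\ge\alpha$ with probability $\alpha/w$, and otherwise rejects nothing.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:sharp}, the best constant that online procedures can achieve under the assumptions of (c) lies between $1/e$ and $c_\alpha$. Part (c) is where we need the factor $1-\alpha^{(i)}$ in \eqref{eq:exh}, which distinguishes exhaustive from ordinary ADDIS. For the U-shaped case of Theorem \ref{thm:main}, ordinary ADDIS with windows of length $v_i$ would also suffice.

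\section{Unknown distributions}\label{sec:unknown}

So far the windows have been tuned to the working model. If the $p$-values are identically distributed, the window can be learned from the data instead. We use the classical rule from the secretary problem \citep{GM}.

\begin{definition}[Secretary-ADDIS]
Let $2\le n<\infty$, and let $k$ be the largest integer with $\sum_{j=k}^{n-1}1/j\ge1$, so that $k\approx n/e$. Use level zero and an empty window for $H_1,\ldots,H_k$, and put $U=1-\max_{j\le k}P_j$. For $i>k$, continue the all-in algorithm with
\[
\alpha_i=\alpha U,\qquad W_i=\bigl(1-(1-\alpha)U,\,1\bigr].
\]
\end{definition}

This is an all-in ADDIS algorithm that depends only on $n$ and $\alpha$.

\begin{theorem}\label{thm:secretary}
Let $R^*$ be Secretary-ADDIS. In every working model with a common non-increasing density $f_i=f$ and a common alternative $G_i=G$,
\[
\APow(R^*)\ \ge\ e^{-2}\sup_{R\in\Ca}\APow(R)-\frac{\alpha}{e}.
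\]
Moreover, $\APow(R^*)\ge(1-\alpha)^2e^{-2}\,\APow(R)$ for every monotone $R\in\Ca$.
\end{theorem}

The competitor $R$ may be tailored to $f$ and $G$, in addition to seeing all $p$-values.

\section{Limits of the comparison}\label{sec:limits}

The guarantee for each single hypothesis requires some knowledge of the working model. It also has no analogue for the FDR, even if FDR control is required only after the last test.

\begin{proposition}\label{prop:limits}
Let $n$ be finite.
\begin{enumerate}[(a)]
\item For every online $R^*\in\Ca$, there are a working model with non-increasing densities, an index $k$ and a monotone $R\in\Ca$ such that $\Pow_k(R)=1$ and $\Pow_k(R^*)\le\alpha+1/n$.
\item Let $\alpha=1/(2n)$ and let $Q_i=G_i$ be uniform on $[0,1/2]$. Among the procedures with $\EE[V/\max(\#R,1)]\le\alpha$ in every configuration, one has average power $1$, but every online one has average power at most $1/\sum_{j=1}^n j^{-1}$.
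\end{enumerate}
\end{proposition}

\section{Discussion}

\citet{TR} asked whether ADDIS can be improved, and \citet{FBB} showed that it can. Our results bound all further improvements at once. For U-shaped densities, no procedure in $\Ca$, online or offline, has more than $e$ times the power of a suitable exhaustive ADDIS procedure, plus $e\alpha$. In the worst case, this factor is due to the online setting itself.

We use the all-in algorithms to establish what can be guaranteed, and do not claim that they are the best choice in a given trial. The comparison is with procedures that are valid for arbitrary non-null $p$-values, as ADDIS is. It does not cover procedures whose validity relies on a parametric alternative or on logical relations between the hypotheses.

Two constants remain undetermined. For arbitrary competitors and no additive term, the best constant lies between $1/(2e)$ and $c_\alpha$. For an unknown common density and $\alpha\to0$, it lies between $e^{-2}$ and $e^{-1}$.

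\section*{Appendix}
\subsection*{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:valid}]
Let $i\in I_0$. Conditionally on any past in which the algorithm has not stopped,
\begin{equation}\label{eq:odds}
\PP(P_i\le\alpha_i\mid\text{past})\le\frac{\alpha}{1-\alpha}\,\PP(P_i\in W_i\mid\text{past}).
\end{equation}
For uniform $P_i$ this is an equality. For uniformly valid $P_i$ and $W_i=(\lambda_i,\tau_i]$, it follows from $F(\alpha_i)\le\alpha_iF(\tau_i)/\tau_i$ and $F(\tau_i)-F(\lambda_i)\ge(\tau_i-\lambda_i)F(\tau_i)/\tau_i$. For an empty window, both sides vanish.

Let $A_i$ be the event that the algorithm has neither stopped nor made a false rejection before step $i$. The events $A_i\cap\{P_i\le\alpha_i\}$ and $A_i\cap\{P_i\in W_i\}$, $i\in I_0$, are all disjoint. Those of the first kind make up $\{V>0\}$, up to a null set. Summing \eqref{eq:odds} over them gives $\text{FWER}\le\frac{\alpha}{1-\alpha}(1-\text{FWER})$, that is, $\text{FWER}\le\alpha$.
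\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:phi}]
If $|B|=u$ and $t\ge0$, then
\[
Q_i(B)=tu-\int_B(t-f_i)\,dx\ge tu-\psi_i(t),
\]
with equality if $\{f_i<t\}\subseteq B\subseteq\{f_i\le t\}$. For $u<1$, let $t$ be the smallest non-negative number with $|\{f_i\le t\}|\ge u$. Then $|\{f_i<t\}|\le u$, so such a set $B$ exists. If $f_i$ is U-shaped, both level sets are intervals, and $B$ can be taken to be an interval. For $u=1$, take $B=(0,1]$ and note that $t-\psi_i(t)=\int\min(t,f_i)\,dx\to1$ as $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:schedule}]
We have $0<z_1\le1$. If $0<z_j\le1$ for all $j\le i$, then \eqref{eq:scale} gives
\[
q_{i+1}=1-\sum_{j\le i}q_j\varphi_j(v_j)\ge1-\sum_{j\le i}\frac{\varphi_j(u_j)}{2-s}\ge1-\frac{1-s}{2-s}=\frac1{2-s}.
\]
Hence $0<z_{i+1}\le1$, and the first claim follows by induction.

By Lemma \ref{lem:phi}, choose $B_i$ with $|B_i|=v_i$ and $Q_i(B_i)=\varphi_i(v_i)$. Take a half-open interval if $f_i$ is U-shaped. Choose $\lambda_i$ with $|B_i\cap[0,\lambda_i]|=\alpha v_i$ and let $W_i=B_i\cap(\lambda_i,1]$. Then $\lambda_i\ge\alpha v_i$ and $|W_i|=(1-\alpha)v_i$. These windows therefore define an all-in algorithm with levels $\alpha v_i$. It reaches step $i$ with probability $\prod_{j<i}(1-Q_j(W_j))\ge q_i$, independently of $P_i$. Thus
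\[
\Pow_i(R^*)\ge q_iG_i(\alpha v_i)\ge q_iz_iG_i(\alpha u_i)=\frac{G_i(\alpha u_i)}{2-s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Put
\[
d_j=\int_0^1\max(f_j,t_j)\,dx=1+\psi_j(t_j),\qquad D=\prod_jd_j\le e^{S(t)}.
\]
We draw a random configuration, independently over $j$. With probability $t_j/d_j$, the hypothesis $H_j$ is true and $P_j$ is uniform. The remaining probability is $\int(f_j-t_j)_+dx/d_j$. With this probability, $H_j$ is false and $P_j$ has density proportional to $(f_j-t_j)_+$. This is a mixture of configurations with finite $I_0$, so its FWER is at most $\alpha$.

The marginal density of $P_j$ is $\max(f_j,t_j)/d_j\ge f_j/d_j$. Hence the law of $(P_j)_{j\ne i}$ is, as a measure, at least $(d_i/D)\bigotimes_{j\ne i}Q_j$. It follows that
\begin{equation}\label{eq:dom}
\PP(i\in R\mid i\in I_0,\,P_i=x)\ge\frac{d_i}{D}\,r_i(x).
\end{equation}
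Multiplying by $t_i/d_i$, integrating over $x$ and summing over $i$ gives $\EE V\ge D^{-1}\sum_it_i\int r_i\,dx$. This proves \eqref{eq:key2}.

Now condition on $i\in I_0$ and $P_i=x$. The $p$-values are then distributed as in a mixture of configurations whose true hypotheses are $I_0\setminus\{i\}$ and in which $H_i$ is false with $p$-value $x$. Since $R\in\Ca$,
\[
\PP\bigl(R\cap(I_0\setminus\{i\})\ne\emptyset\mid i\in I_0,\,P_i=x\bigr)\le\alpha .
\]
Together with \eqref{eq:dom} and $d_i\ge1$, this yields
\[
\PP(R\cap I_0=\{i\})\ge\frac{t_i}{d_i}\int_0^1\Bigl(\frac{d_i}{D}\,r_i(x)-\alpha\Bigr)_+dx\ge\frac{t_i}{D}\int_0^1\bigl(r_i(x)-\alpha D\bigr)_+dx .
\]
The events on the left are disjoint for different $i$ and are contained in $\{V>0\}$. Therefore $\sum_it_i\int(r_i-\alpha D)_+dx\le\alpha D$, and \eqref{eq:key} follows from $D\le e^{S(t)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
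We use the following case of the minimax theorem of \citet[Theorem 2]{Fan}. If $Y$ is a compact interval, $\mathcal T$ is a convex set, and $h:Y\times\mathcal T\to\mathbb R$ is continuous and concave in $y$ and convex in $t$, then $\max_y\inf_th(y,t)=\inf_t\max_yh(y,t)$.

Take $Y=[1,e]$, $T(t)=\sum_it_ia_i/\alpha$ and
\[
h(y,t)=y\bigl(1-\log y+S(t)\bigr)-T(t).
\]
The conditions hold because $S$ is convex. If $S(t)\le1$, then $h(e^{S(t)},t)=e^{S(t)}-T(t)\ge0$. If $S(t)>1$, then convexity and $S(0)=0$ give $S(t/S(t))\le1$. Hence $T(t)/S(t)\le e$ and $h(e,t)=eS(t)-T(t)\ge0$.

By the minimax theorem, there is a single $y=e^s$ with $s\in[0,1]$ such that $h(y,t)\ge0$ for all $t$. This means
\[
\sum_i\bigl\{t_ie^{-s}a_i/\alpha-\psi_i(t_i)\bigr\}\le1-s\qquad\text{for all }t\in\mathcal T.
\]
Taking the supremum over each of finitely many $t_i$ and using Lemma \ref{lem:phi} bounds every partial sum in \eqref{eq:budget} by $1-s$. This proves the first claim.

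Now let $a_i=\int(r_i-e\alpha)_+dx$. If only $H_i$ is true and the other $p$-values are drawn from the working model, the FWER is $\int r_i\,dx$. Hence $a_i\le\int r_i\,dx\le\alpha$. For $S(t)\le1$, the required inequality follows from \eqref{eq:key}. Finally, $G_i$ has a non-increasing density, so the Neyman--Pearson lemma gives
\begin{equation}\label{eq:NP}
\int_0^1r\,dG_i\le G_i\Bigl(\int_0^1r\,dx\Bigr)\qquad\text{for all measurable }r:[0,1]\to[0,1].
\end{equation}
Applying this to $r=(r_i-e\alpha)_+$ shows that $\Pow_i(R)\le G_i(a_i)+e\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $(a_i)$ and $s$ from Proposition \ref{prop:dual} and apply Lemma \ref{lem:schedule} with $u_i=e^{-s}a_i/\alpha$. By \eqref{eq:scale} and $2-s\le e^{1-s}$,
\begin{equation}\label{eq:final}
\Pow_i(R^*)\ge\frac{G_i(e^{-s}a_i)}{2-s}\ge\frac{G_i(a_i)}{e^s(2-s)}\ge\frac{G_i(a_i)}e .
\end{equation}
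The right side is at least $\Pow_i(R)/e-\alpha$. The construction does not involve the $G_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
For $c\in(\alpha,1)$, put $a=c-c^{1+\kappa}$, $B=(a,c]$ and $\ell=1-|B|=1-c^{1+\kappa}$. As $c\to1$, we have $\alpha\ell/a\to\alpha(1+\kappa)/\kappa=c_\alpha$. Fix $c$ with $\alpha\ell/a\le c_\alpha+\varepsilon/3$, and fix $\theta<1$ with $\theta\ge\max(a/c,1-\varepsilon/3)$. Let $G$ have density $\theta/a$ on $[0,a]$, $(1-\theta)/(c-a)$ on $B$, and zero on $(c,1]$. The density is non-increasing because $\theta\ge a/c$.

(a) Let $R=\{i:P_i\le a\}$ if all $p$-values are at most $c$, and $R=\emptyset$ otherwise. This procedure is monotone and has $\Pow_i(R)=\theta$. A false rejection requires that all null $p$-values are at most $c$ and not all of them lie in $B$. With $m$ true hypotheses, this has probability $c^m-c^{m(1+\kappa)}$, which is at most $\alpha$ by \eqref{eq:kappa}.

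(b) Let the functions $r_i$ now belong to an online procedure in $\Ca$, and put $\rho_i=a^{-1}\int_0^ar_i\,dx\in[0,1]$. Its power for $H_i$ is at most $\rho_i+1-\theta$. Let $L_B$ denote Lebesgue measure on $B$. For small $\eta>0$ and $\delta=\eta\ell$,
\[
\nu=\frac{(1-\delta)G-\eta L_B}{1-\eta}
\]
is a probability measure: it has total mass one, and the density of $G$ is a positive constant on $B$.

Fix $k\le n$ and draw a configuration independently over $j$. For $j<k$, let $H_j$ be false with $P_j\sim G$. For $j\ge k$, let $H_j$ be true with probability $\eta$, and otherwise false with $P_j\sim\nu$. Call $j$ \emph{exceptional} if $H_j$ is true and $P_j\notin B$. Each $j\ge k$ is exceptional with probability $\delta$. By the choice of $\nu$, the conditional law of $P_j$ given that $j$ is not exceptional is exactly $G$.

For $i\ge k$, consider the event that $i$ is the first exceptional index, $P_i\le a$, and $H_i$ is rejected. Since the procedure is online, this event has probability $(1-\delta)^{i-k}\eta a\rho_i$. These events are disjoint and each implies a false rejection. Hence
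\[
\sum_{i=k}^n\delta(1-\delta)^{i-k}\rho_i\le\frac{\alpha\ell}{a}.
\]
Summing over $k=1,\ldots,n$ gives $\sum_i\rho_i\bigl(1-(1-\delta)^i\bigr)\le n\alpha\ell/a$, and so $\sum_i\rho_i\le n\alpha\ell/a+1/\delta$. The average power is therefore at most $\alpha\ell/a+1/(n\delta)+1-\theta$. This is at most $c_\alpha+\varepsilon$ for all $n\ge3/(\delta\varepsilon)$.

(c) Condition \eqref{eq:spending} forces $\alpha_i\le\alpha$. Taking expectations in the working model gives $(1-G(\alpha))\sum_i\EE\alpha_i\le\alpha$, where $G(\alpha)<1$ because $c>\alpha$. By Jensen's inequality, the average power is at most $G\bigl(\alpha/\{n(1-G(\alpha))\}\bigr)$. This tends to zero as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mono}]
Partition $I_0$ into classes $J_1,\ldots,J_k$, some of which may be empty. Let $E_l$ be the event that $R$ meets $J_l$ after the $p$-values in $I_0\setminus J_l$ have been replaced by zero. The events $E_l$ are independent, because they depend on disjoint sets of null $p$-values. Each has probability at most $\alpha$, because $R\in\Ca$. By monotonicity, $R\cap J_l\ne\emptyset$ implies $E_l$. Thus $R$ meets all $k$ classes with probability at most $\alpha^k$.

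Let $M(v,k)$ be the number of surjections from a set of size $v$ onto a set of size $k$. Assigning the elements of $I_0$ to classes independently and uniformly at random gives $\EE[M(V,k)k^{-V}]\le\alpha^k$. For $g(v)=\sum_{k\ge1}M(v,k)k^{1-v}$, we obtain
\[
\EE g(V)\le\sum_{k\ge1}k\alpha^k=\frac{\alpha}{(1-\alpha)^2}.
\]
It remains to show $g(v)\ge v$. We have $g(0)=0$ and $g(1)=1$. For $v\ge1$, the recursion $M(v+1,k)=k\{M(v,k)+M(v,k-1)\}$ gives
\[
g(v+1)-g(v)=\sum_{j\ge1}M(v,j)(j+1)^{1-v}.
\]
Let $m$ be the smallest positive integer with $(1+1/m)^{v-1}\le m$. We claim that
\begin{equation}\label{eq:binom}
\binom mj\le m\Bigl(\frac m{j+1}\Bigr)^{v-1}\qquad\text{for }1\le j\le m .
\end{equation}
For $j=m$, this is the definition of $m$. Otherwise $m\ge2$ and $j=m-1-l$ with $0\le l\le m-2$. Minimality of $m$ gives $m-1<(1-1/m)^{1-v}$. With Bernoulli's inequality,
\[
\binom mj=\binom m{l+1}\le m(m-1)^l\le m\Bigl(1-\frac1m\Bigr)^{l(1-v)}\le m\Bigl(1-\frac lm\Bigr)^{1-v},
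\]
which is \eqref{eq:binom}. Counting maps by their image gives $\sum_j\binom mjM(v,j)=m^v$. Together with \eqref{eq:binom}, this shows $g(v+1)-g(v)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mult}]
(a) Run the procedure of Theorem \ref{thm:main} with probability $1/2$, reject everything with probability $\alpha/2$, and reject nothing otherwise. The FWER is at most $\alpha$. The power for $H_i$ is at least $\frac12(\Pow_i(R)/e-\alpha)+\alpha/2=\Pow_i(R)/(2e)$.

(b) Put $b_i=\int r_i\,dx\le\alpha$ and $a_i=\alpha b_i/\beta$. By \eqref{eq:key2}, Proposition \ref{prop:dual} applies to $(a_i)$, so Lemma \ref{lem:schedule} again yields \eqref{eq:final}. By \eqref{eq:scale} and \eqref{eq:NP},
\[
G_i(a_i)\ge\frac\alpha\beta\,G_i(b_i)\ge\frac\alpha\beta\,\Pow_i(R).
\]
For monotone $R$, Lemma \ref{lem:mono} allows $\beta=\alpha/(1-\alpha)^2$.

(c) Take $a_i=(1-\alpha)^2b_i$ and $s$ as in (b). Put $\gamma=e^{-s}(1-\alpha)^2$, so that $\alpha+\gamma\le1$, and put $w=\alpha/(\alpha+\gamma)$. Apply the recursion \eqref{eq:rec} to $u_i=e^{-s}a_i/\alpha=\gamma b_i/\alpha$. Consider the all-in ADDIS algorithm at level $w$ with windows $W_i=(1-v_i,1]$. Its levels are
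\[
\alpha_i=\frac{w}{1-w}\,v_i=\frac{\alpha v_i}{\gamma}=z_ib_i .
\]
The windows are permitted, because $\alpha_i+v_i\le\alpha+\gamma\le1$. Since $f_i$ is non-increasing, $Q_i(W_i)=\varphi_i(v_i)$, so step $i$ is reached with probability $q_i$. We run this algorithm with probability $\alpha/w=\alpha+\gamma$. The FWER is then at most $\alpha$, and
\[
\Pow_i(R^*)=(\alpha+\gamma)\,q_iG_i(z_ib_i)\ge\frac{\alpha+\gamma}{2-s}\,G_i(b_i)\ge\frac{\alpha+\gamma}{2-s}\,\Pow_i(R).
\]
The concave function $2\log(1-\alpha)+e\alpha$ vanishes at $0$ and is positive at $1/e$. Hence $(1-\alpha)^2\ge e^{-e\alpha}$ for $\alpha\le1/e$. It follows that $e\gamma\ge e^{1-s-e\alpha}\ge2-s-e\alpha$, that is, $(\alpha+\gamma)/(2-s)\ge1/e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:secretary}]
We first recall the classical bound \citep[see][]{Bruss}
\begin{equation}\label{eq:sec}
\frac1n\sum_{i=k+1}^n\frac k{i-1}\ge\frac1e .
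\end{equation}
To check it, let $h=\sum_{j=k+1}^{n-1}1/j$, so that $h<1\le h+1/k$. We have $k/n=\prod_{j=k}^{n-1}(1+1/j)^{-1}\ge e^{-h}/(1+1/k)$. The left side of \eqref{eq:sec} is therefore at least
\[
e^{-h}\,\frac{h+1/k}{1+1/k}\ge\frac{e^{-h}}{2-h}\ge\frac1e .
\]

Let $a_i\in[0,\alpha]$ and $s$ satisfy \eqref{eq:budget}, and let $\bar a$ be the mean of the $a_i$. We show that
\begin{equation}\label{eq:secgoal}
\APow(R^*)\ge e^{-2}G(\bar a).
\end{equation}
We may assume $\bar a>0$. Put $u=e^{-s}\bar a/\alpha$, $b=1-s$ and $X=\min(1,U/u)$, and write $\varphi$ for the common function $\varphi_i$. By convexity, $\varphi(u)\le b/n$. Since $f$ is non-increasing, a union bound gives $\PP(U<zu)\le k\varphi(zu)\le kzb/n$ for $z\in[0,1]$. Integrating over $z$ yields $\EE(1-X)\le kb/(2n)$.

For $i>k$, let $A_i$ be the event that the largest of $P_1,\ldots,P_{i-1}$ is among the first $k$. It has probability $k/(i-1)$, and on it the algorithm reaches step $i$. By \eqref{eq:scale}, $G(\alpha U)\ge Xe^{-s}G(\bar a)$. Therefore
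\[
\Pow_i(R^*)\ge e^{-s}G(\bar a)\,\EE[X\mathbf 1_{A_i}]\ge e^{-s}G(\bar a)\Bigl(\frac k{i-1}-\frac{kb}{2n}\Bigr).
\]
Using \eqref{eq:sec} and $k(n-k)\le n^2/4$, we obtain
\[
\APow(R^*)\ge e^{b-1}\Bigl(\frac1e-\frac b8\Bigr)G(\bar a)\ge e^{-2}(1+b)\Bigl(1-\frac b2\Bigr)G(\bar a)\ge e^{-2}G(\bar a),
\]
because $b\in[0,1]$. This is \eqref{eq:secgoal}.

By concavity, $G(\bar a)\ge\frac1n\sum_iG(a_i)$. For the levels in Proposition \ref{prop:dual}, this is at least $\APow(R)-e\alpha$. For monotone $R$ and the levels in the proof of Theorem \ref{thm:mult}(b), it is at least $(1-\alpha)^2\APow(R)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
(a) Let $R$ reject $H_i$ if $P_j\le\alpha$ for all $j\ge i$. This procedure is monotone. It belongs to $\Ca$, because a false rejection requires the last null $p$-value to be at most $\alpha$. In the $k$th working model, let $Q_j$ be uniform on $[0,1]$ for $j<k$. Let the other $Q_j$ and all $G_j$ be uniform on $[0,\alpha]$. Then $\Pow_k(R)=1$.

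Since $R^*$ is online, its function $r_k$ is the same in the $k$th model as in the model in which all $Q_j$ are uniform on $[0,1]$. In the latter, $\psi_j(1)=0$, so \eqref{eq:key} with $t=(1,\ldots,1)$ gives $\sum_k\int(r_k-\alpha)_+dx\le\alpha$. Some summand is at most $\alpha/n$. For this $k$, the power in the $k$th model is $\alpha^{-1}\int_0^\alpha r_k\,dx\le\alpha+1/n$.

(b) Reject everything if all $p$-values are at most $1/2$, and nothing otherwise. This has power $1$. With $m$ true hypotheses, its FDR is at most $m2^{-m}/n\le\alpha$.

Now let $R$ be online with FDR at most $\alpha$. Let $H_1,\ldots,H_{k-1}$ be false with $p$-values from the working model, and let all other hypotheses be true. With probability $1/2$ we have $P_k\le1/2$, and given this event $P_1,\ldots,P_k$ follow the working model. If $k\in R$, the false discovery proportion is at least $1/\#(R\cap\{1,\ldots,k\})$. Hence, in the working model and with $0/0=0$,
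\[
\EE\left[\frac{\mathbf 1\{k\in R\}}{\#(R\cap\{1,\ldots,k\})}\right]\le2\alpha=\frac1n .
\]
Summing over $k$ gives $\EE\sum_{j=1}^{\#R}j^{-1}\le1$. The claim follows from $\sum_{j=1}^{m}j^{-1}\ge\frac mn\sum_{j=1}^nj^{-1}$ for $0\le m\le n$.
\end{proof}

\end{document}
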